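# Slow convergence and divergence of the accelerated Griffin–Lim algorithm for the Hann-window STFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Griffin–Lim algorithm and its inertial variants fit a signal to prescribed magnitudes of its short-time Fourier transform (STFT). Nenov, Nguyen, Balazs and Boţ proved a convergence theorem for the iterates on finite signals, without a rate. We show how little this guarantee can be strengthened for a fixed STFT with a Hann window. In the parameter region of their theorem, the worst-case rate on signals of length $L$ is $n^{-r(L)}$ with $r(L)=2^{-\Theta(L)}$. The slow instances are explicit, and they also apply to the Fast Griffin–Lim algorithm with any momentum below one. On signals of infinite length, convergence can fail for every parameter choice in that region, however fast the magnitudes are required to decay. Both STFT examples use sparse magnitudes that no signal matches exactly.

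## I. Introduction

In audio processing one often modifies or synthesizes a magnitude spectrogram and then looks for the signal that fits it best. The standard tools are the *Griffin–Lim algorithm* (GLA) [1] and the *Fast Griffin–Lim algorithm* (FGLA) [2]. Nenov, Nguyen, Balazs and Boţ [3] embedded both in the *Accelerated Griffin–Lim algorithm* (AGLA). They proved that its iterates converge in an explicit parameter region, provided that they eventually avoid an exceptional set. Their theorem allows arbitrary magnitudes. It rests on the Kurdyka–Łojasiewicz property, so it gives no explicit rate and is confined to finite signals.

The closest results concern alternating projections. Noll [4] proved convergence of Gerchberg–Saxton error reduction for subanalytic constraints, at a rate governed by an unspecified Łojasiewicz exponent. He also gave a divergent example, which uses a spiral as the prior constraint; see also [5]. For convex semialgebraic sets, explicit upper bounds were obtained in [6], and exact rates for special configurations in [7]. In the STFT problem one cannot design the two sets. One is a fixed subspace, the other is a product of circles, and only the radii are free.

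We show that the radii suffice. On a sublattice of the time–frequency plane, the Hann window couples each coefficient only to its eight neighbors, so a magnitude pattern can imitate a mechanical linkage. We build one linkage that squares an error repeatedly. It gives a convergence exponent that is exponentially small in $L$, and we prove an upper bound of the same order. A second linkage lets an arbitrarily faint part of a spectrogram turn the loud part by a fixed angle. It gives divergence on infinite signals.

Computing with linkages goes back to Kempe [8], and repeated squaring is the classical source of large Łojasiewicz exponents [9]. The main work here is to realize these ideas exactly inside a prescribed STFT.

## II. The Phase Retrieval Problem

We use the notation of [3]. Let $T:\mathbb C^L\to\mathbb C^M$ be linear and injective, $C_1$ its range and $P$ the orthogonal projection onto $C_1$. For magnitudes $s\ge0$, let $C_2=\{z:|z|=s\}$. The problem is to minimize
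$$f(c)=\tfrac12 d_{C_2}^2(c)=\tfrac12\||c|-s\|^2,\qquad c\in C_1 .$$
We write $\mathcal S$ for the set of global minimizers. The projection $P_{C_2}$ replaces $c_i$ by $s_ic_i/|c_i|$, or by $s_i$ if $c_i=0$. It is smooth outside the exceptional set
$$D=\{c: c_i=0\ne s_i\text{ for some }i\}.$$
Put $\Phi(z)=\|z-Pz\|^2$. If $c\in C_1$ and $z$ is any point of $C_2$ nearest to $c$, then
$$2f(c)=\|c-Pz\|^2+\Phi(z).\tag{1}$$

Fix integers $N\ge13$ and $q\ge2$, and a multiple $F\ge2N$ of $N$. The Hann window is $h(t)=\cos^2(\pi t/2N)$ for $|t|\le N$, and zero elsewhere. Unless stated otherwise, $T$ is the STFT with hop size $N/q$ and $F$ channels,
$$(Tx)_{j,l}=\sum_t x_t\,h(t-jN/q)\,e^{-2\pi i lt/F}.$$
Signals live on $\mathbb Z/L\mathbb Z$ with $F\mid L$, so that $M=qFL/N$. In Section V they live in $\ell^2(\mathbb Z)$, and $s$ is square-summable. The common choice of 75% overlap is $q=2$.

We call the index $(qm,kF/N)$ the *site* $\lambda=(m,k)$, and write $z_\lambda$ for $(-1)^{m+k}$ times the corresponding entry of $z$. We use only a *strip* of sites with 12 consecutive rows $k$ and, for finite $L$, with $L/N-1$ consecutive columns $m$. Set $Q_{\lambda\lambda'}=2$ for horizontal or vertical neighbors, $Q_{\lambda\lambda'}=1$ for diagonal neighbors, and $Q_{\lambda\lambda'}=0$ otherwise. All propositions are proved in the appendix.

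**Proposition II.1.** *Let $\kappa=N/(12qF)$. If $z$ is supported in the strip and $\lambda$ is a site of the strip, then*
$$(Pz)_\lambda=\kappa\Big(12z_\lambda-\sum_{\lambda'}Q_{\lambda\lambda'}z_{\lambda'}\Big),\qquad \|Pz\|^2\ge\tfrac\kappa5\|z\|^2.\tag{2}$$

Thus, for $s$ supported in the strip, $\Phi=\min_{C_2}\Phi+\kappa H$ on $C_2$, where the *energy* is
$$H(z)=2\sum_{\{\lambda,\lambda'\}}Q_{\lambda\lambda'}\operatorname{Re}(z_\lambda\bar z_{\lambda'})+\text{const},\qquad \min_{C_2}H=0 .$$
Let $Z$ be its zero set. Then $\mathcal S=P(Z)$, and
$$2(f(Pz)-\min f)\le\kappa H(z)\qquad(z\in C_2).\tag{3}$$
If $z\in Z$ and $s_\lambda>0$, minimality in $z_\lambda$ shows that the sum in (2) is a nonpositive multiple of $z_\lambda$. Hence $(Pz)_\lambda$ is a positive multiple of $z_\lambda$. In particular, $Pz\notin D$ and $P_{C_2}(Pz)=z$.

Below, $C$ denotes a constant that may change from line to line, and $\asymp$ means equality up to positive constant factors.

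## III. The Algorithms

For $\alpha,\beta\ge0$ and $\gamma>0$, AGLA is the iteration
$$\begin{aligned}
t_n&=(1-\gamma)d_{n-1}+\gamma P P_{C_2}(c_{n-1}),\\
c_n&=t_n+\alpha(t_n-t_{n-1}),\\
d_n&=t_n+\beta(t_n-t_{n-1}).
\end{aligned}$$
FGLA is the case $\gamma=1$, and GLA has in addition $\alpha=0$. A run starts *at rest* if $c_0=t_0=d_0\in C_1$. We write
$$z_n=P_{C_2}(c_n),\quad \delta_n=t_n-t_{n-1},\quad\Delta_n=\|\delta_n\|,\quad \mu=\gamma\alpha+(1-\gamma)\beta,$$
with $\delta_0=0$ at rest.

The parameters are *admissible* if they satisfy the conditions of [3]: $\gamma<2$, $2\beta|1-\gamma|<2-\gamma$ and
$$\alpha<\begin{cases}(1-\frac1\gamma)\beta+\frac1\gamma-\frac12,&\gamma\le1,\\[2pt] \frac1{2\beta(\gamma-1)+\gamma}-\frac12,&\gamma>1.\end{cases}$$
They are *stable* if $\mu<1$ and $2-\gamma+2(1-\gamma)\beta>0$. FGLA is stable for every $\alpha<1$, including the customary $0.99$. So is the empirically best triple $(1.05,1.35,1.25)$ of [3].

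We need the descent property of [3] for *perturbed runs*, in which an error $e_n\in C_1$ is added to the formula for $t_n$. Such runs satisfy
$$\gamma(Pz_n-c_n)=\delta_{n+1}-\mu\delta_n-e_{n+1}.\tag{4}$$
The next two propositions hold for every $T$ and for the infinite STFT.

**Proposition III.1.** *Admissible parameters are stable. For them there are $K,\eta,C>0$, depending only on the parameters, such that $E_n=2(f(c_n)-\min f)+K\Delta_n^2$ satisfies*
$$E_{n+1}+\eta(\Delta_n^2+\Delta_{n+1}^2)\le E_n+C\|e_{n+1}\|^2\tag{5}$$
*for $n\ge1$, and also for $n=0$ if the run starts at rest.*

**Proposition III.2.** *Let the parameters be admissible, let $s$ have $m$ nonzero entries, $1\le m<\infty$, and put $\Lambda=3\cdot6^{3m-1}$. Every unperturbed run converges to some $c^*$, and*
$$\|c_n-c^*\|=O(n^{-1/(\Lambda-2)}),\qquad |f(c_n)-f(c^*)|=O(n^{-\Lambda/(\Lambda-2)}).$$
*Every cluster point $z$ of $(z_n)$ is a critical point of $\Phi$ on $C_2$, and $Pz=c^*$.*

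## IV. Slow Convergence of the Iterates

We now show that the exponential size of $\Lambda$ is unavoidable. Figure 1 describes a $12\times12$ *cell*. Each entry consists of a real coefficient $a_\lambda$ and the name of a *body*. The signs $+$ and $-$ abbreviate the *heavy* entries $+Rg$ and $-Rg$, where $R$ is a large integer. We set $s_\lambda=|a_\lambda|$, and $s=0$ at all other indices.

```
 k\m  -4   -3   -2   -1    0    1    2    3    4    5    6    7
  5    -    .    -    +    -    +    -    +    -    +    -    +
  4    .    +    .    .    .    .    .    .    .    .    .    .
  3    .    -    .    .    .    w   -w    w   -w    .    .    .
  2    .    +    .    .   -w    .    .    .    .    w    .    .
  1    .    -    .    .   4w    .    -    +    .    .   -w    .
  0    .    .   2g   2v    o   4g    .    .    -    .    .    w
 -1   -v   2v  -3v    .    .    .   2v    .    +    .    .    .
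 -2    .    .  -2g   2v    .    .   -v  -4g    .    -    .    .
 -3    .    +    .   2g  -2v    v   4g    .    +    .    +    .
 -4    -    .    -    .    .  -4g    .    -    .    .    -    .
 -5    .    .    +    .    +    .    +    .    .    .    .    +
 -6    .    .    .    -    .    -    .    .    .    .    .    .
```
*Fig. 1. One cell. Time runs to the right and frequency upward.*

Place $J\ge2$ cells side by side. In cell $j$, read $v,w,o$ as $v_j,v_{j+1},o_j$. The body $g$ is common to all cells. In the last cell make four changes:

- delete the entries $\pm w$;
- replace $4w$ by $-2g$;
- put $+$ at $(1,2)$;
- add heavy entries of sign $(-1)^{k+1}$ at $(8,k)$ for $|k|\le4$.

The last change joins the upper and lower heavy rails. The pattern fits in the strip if $L\ge(12J+2)N$.

In each cell, name the sites $\mathsf W=(-1,0)$, $\mathsf O=(0,0)$, $\mathsf E=(1,0)$ and $\mathsf U=(0,1)$. In cell $j$ put
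$$\ell_j=z_{\mathsf W}+z_{\mathsf E}+z_{\mathsf U}+2z_{\mathsf O}.$$
Write $z_\lambda=a_\lambda u_\lambda$ with $|u_\lambda|=1$. For a body, consider the sum
$$\sum Q_{\lambda\lambda'}s_\lambda s_{\lambda'}|u_\lambda-u_{\lambda'}|^2$$
over its neighboring pairs, omitting $\{\mathsf U,\mathsf E\}$ in the last cell. Call this sum $\Gamma_0$ for $g$ and $\Gamma_j$ for $v_j$. It vanishes exactly when $u$ is constant on the body. The coefficients in Figure 1 are chosen so that all unwanted interactions between bodies cancel in that case.

**Proposition IV.1.** *There is an absolute constant $C_0$ such that, for $R\ge C_0J$,*
$$H\asymp\sum_{j=1}^J|\ell_j|^2+\sum_{j=0}^J\Gamma_j\qquad\text{on }C_2.$$

Fix such an $R$ and put $p=2^J$. We regard $C_1$ as a real inner product space.

**Lemma IV.2.** *The set $\mathcal S$ consists of two circles, each an orbit of the global phase. At $c^*\in\mathcal S$, the kernel of the Hessian of $f$ is spanned by $ic^*$ and a unit vector $e\perp ic^*$. There are $A>0$ and an analytic curve $c(x)=c^*+xe+O(x^2)$ with*
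$$f(c(x))-\min f=Ax^p+O(|x|^{p+1}),\qquad \nabla f(c(x))=Apx^{p-1}e+O(x^p).\tag{6}$$

*Proof.* At a zero of $H$, the phase $u$ is constant on each body. Denote this constant by the name of the body and normalize $g=1$. The equations $\ell_j=0$ become
$$2+v_j+2v_{j+1}+o_j=0\quad(j<J),\qquad 1+v_J+o_J=0.\tag{7}$$
Let $\omega=e^{2\pi i/3}$. The last equation gives $v_J\in\{\omega,\bar\omega\}$ and $o_J=\bar v_J$.

For unit numbers $v,w$, the condition $|2+v+2w|=1$ is equivalent to $\operatorname{Re}[(1+\bar w)(2+v)]=0$. Its solutions are $w=-1$ and
$$w=\psi(v):=-\frac{v(2+v)}{1+2v}.$$
Moreover,
$$\psi(v)-\bar\omega=-\frac{(v-\omega)^2}{1+2v},\qquad \psi(v)-\omega=-\frac{(v-\bar\omega)^2}{1+2v}.\tag{8}$$
Working backward from $J$, we find $v_j=\bar v_{j+1}$ and $o_j=v_j$ for $j<J$. So $Z$ consists of two circles, and so does $\mathcal S$, by (2).

Fix $z^*\in Z$ with $Pz^*=c^*$. Near $z^*$, let $g,v_j,o_j$ be the values of $u$ at one chosen site of each body, again normalized by $g=1$. Let $x=\arg(v_1/v_1^*)$. Let $\xi$ collect the relative phases within the bodies, the left sides of (7) for $j<J$, and $\arg(o_J/o_J^*)$.

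The numbers $v_{j+1}^*$ and $o_j^*$ are linearly independent over $\mathbb R$. Therefore $(x,\xi)$ and the global phase form a chart of $C_2$. Since $v_J^*$ and $o_J^*$ are also independent, Proposition IV.1 gives $H\asymp|\xi|^2+|v_J-v_J^*|^2$. At $\xi=0$, the identities (8) give $|v_J-v_J^*|\asymp|x|^{2^{J-1}}$. Consequently
$$H\asymp|\xi|^2+x^p.\tag{9}$$

Near $c^*$ the function $f$ is analytic. By (1) and (9), $\operatorname{dist}(c,\mathcal S)^p\le C(f(c)-\min f)$. By (2) and (3), the reverse inequality holds, up to a constant, on the surface $P\{\xi=0\}$.

Along a line in the kernel of the Hessian, (1) and (9) force $c-PP_{C_2}(c)$ and $\xi$ to have zero derivative at $c^*$. The kernel thus lies in the tangent plane of that surface. It equals this plane because $p>2$.

The implicit function theorem now gives $c(x)=c^*+xe+y(x)$, where $y(x)=O(x^2)$ lies in the range of the Hessian and $\nabla f(c(x))$ is orthogonal to that range. Put $\varphi(x)=f(c(x))-\min f$. For small $y$ in the range,
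$$f(c(x)+y)-\min f\asymp\varphi(x)+\|y\|^2 .$$
Every point near $c^*$ has this form up to a global phase, so the two growth estimates show that $\varphi$ vanishes to order exactly $p$. Finally, $\nabla f(c(x))$ has component $\varphi'(x)$ along $e$, and it is orthogonal to $ic(x)$ by phase invariance. This gives (6). ∎

The following argument is a direct form of center manifold reduction [10].

**Theorem IV.3.** *Let $J\ge2$, $L\ge(12J+2)N$ and $p=2^J$, and let $s$ be as above. Let $c^*\in\mathcal S$, with $A$ as in Lemma IV.2, and let the parameters be stable. Consider the points of $C_1$ from which AGLA, started at rest, avoids $D$ and satisfies*
$$\operatorname{dist}(c_n,\mathcal S)\sim\Big(\frac{Ap(p-2)\gamma}{1-\mu}\,n\Big)^{-1/(p-2)},\qquad f(c_n)-\min f\sim A\operatorname{dist}(c_n,\mathcal S)^p .$$
*These points form a set of Lebesgue density one at $c^*$.*

*Proof.* Near $\mathcal S$ we have $\nabla f(c)=c-PP_{C_2}(c)$. By (4), the algorithm is the smooth map
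$$(t,\delta)\mapsto(t+\delta',\delta'),\qquad\delta'=\mu\delta-\gamma\nabla f(t+\alpha\delta).$$
It commutes with global phase rotations, so we pass to the quotient, which is a manifold near $(c^*,0)$.

The Hessian at $c^*$ has its eigenvalues in $[0,1]$, since $c^*$ is a minimizer and $\frac12\|c\|^2-f(c)$ is convex. An eigenvalue $\nu$ contributes to the linearized map the roots of
$$\pi_\nu(\zeta)=\zeta^2-(1+\mu-\gamma\nu(1+\alpha))\zeta+\mu-\gamma\nu\alpha .\tag{10}$$
For $0<\nu\le1$, stability gives
$$\pi_\nu(1)>0,\qquad\pi_\nu(-1)\ge2-\gamma+2(1-\gamma)\beta>0,\qquad\pi_\nu(0)<1,$$
so both roots lie in the open unit disc. For $\nu=0$ the roots are $1$ and $\mu\in(-1,1)$. On the quotient, the eigenvalue $1$ is therefore simple. Its eigenvector is $(e,0)$, and the corresponding coordinate functional is $\langle e,t+\frac\mu{1-\mu}\delta\rangle$.

Choose coordinates $(x,Y)$ in which $(c(x),0)$ is the point $(x,0)$, and in which the $Y$-directions at the origin span the stable subspace. Put $\varrho=|x|+|Y|$ and $a=Ap\gamma/(1-\mu)$. For a suitable norm on $Y$ and some $\rho<1$, (6) gives, near the origin,
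$$x'=x-ax^{p-1}+O(x^p+\varrho|Y|),\qquad |Y'|\le\rho|Y|+C|x|^{p-1}.\tag{11}$$
For small $\epsilon>0$, the function $|x|+\epsilon|Y|$ decreases strictly near the origin. Hence the origin is asymptotically stable, and nearby runs avoid $D$.

Fix $B\ge1$, and start close enough to the origin with $x_0\ne0$ and $|Y_0|\le B|x_0|$. By (11) and induction, $|Y_n|\le B|x_n|$ for all $n$, and $x_{n+1}/x_n$ is uniformly as close to $1$ as we wish. The ratios $w_n=|Y_n|/|x_n|^{p-1}$ then satisfy $w_{n+1}\le\frac{1+\rho}2w_n+C$, so they are bounded. It follows that
$$x_{n+1}=x_n-ax_n^{p-1}(1+o(1)),\qquad x_{n+1}^{2-p}-x_n^{2-p}\to(p-2)a .$$
Up to a global phase, $c_n=c(x_n)+O(|x_n|^{p-1})$. This proves both asymptotic formulas.

A start at rest at $c^*+y$ has $x_0=\langle y,e\rangle+O(\|y\|^2)$ and $Y_0=O(\|y\|)$. For each $\epsilon>0$, the conclusion thus holds for all sufficiently small $y\neq0$ with $|\langle y,e\rangle|\ge\epsilon\|y\|$. Letting $\epsilon\to0$ gives density one. ∎

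**Corollary IV.4.** *Fix $N,q,F$ and admissible parameters. Let $r(L)$ be the supremum of all $r$ such that $\|c_n-\lim c_n\|=O(n^{-r})$ for every $s$ and every run. If $J=\lfloor(L/N-2)/12\rfloor\ge2$, then*
$$6^{-3qFL/N}\le r(L)\le\frac1{2^J-2}.$$
*The function values always converge at the rate $o(1/n)$, and no rate $O(n^{-1-\epsilon})$ with fixed $\epsilon>0$ holds for all $L$.*

This follows from Proposition III.2 and Theorem IV.3. On the slow instances, the parameters of the algorithm only rescale time by $\gamma/(1-\mu)$. Asymptotically, each halving of the distance to $\mathcal S$ multiplies the number of iterations by $2^{2^J-2}$. For a Hann window of length 256, with the hop size 32 and the 256 channels used in [3], two seconds of audio at 44.1 kHz allow $J=57$.

For general $T$, the same rate occurs on an exactly solvable problem. Take $s=(1,\dots,1)\in\mathbb R^{2J+1}$, and define $C_1$ by the linear equations $2g+v_j+2v_{j+1}+o_j=0$ for $j<J$ and $g+v_J+o_J=0$. Then $\Phi$ is comparable to the sum of the squared residuals, so (9) holds for $\Phi$. The proofs above apply, with $Pz=z+O(x^2)$ on $\{\xi=0\}$ in place of (2).

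## V. Divergence of the Iterates

On $\ell^2(\mathbb Z)$, the set $C_2$ is still compact and (5) still holds. One might therefore expect the convergence theorem to extend at least to rapidly decaying magnitudes. We disprove this with the *module* of Figure 2.

```
 k\m  -3   -2   -1    0    1    2    3
  4    .    A    C    .    .    .    .
  3    *    .    B    .    1    1    1
  2    .    .    .    1    .    .    .
  1    .    .    .    U    .    .    .
  0    .    .    W    O    E    .    .
 -1    .    r    .    .    .    r    .
 -2    *    .    r    .    .    r    .
 -3    .    .    .    r    r    .    1
```
*Fig. 2. A module. The stars are the two links to the preceding module.*

The module has parameters $\tau\in(0,\frac14]$, $\vartheta\in[\frac\pi4,\frac{3\pi}4]$, a small $b>0$ and a scale $\sigma>0$. Define $r\le4$ by $2/r+4/r^2=1-\tau$. The magnitudes are $\sigma$ times the following numbers.

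| Sites | $\mathsf A,\mathsf B,\mathsf W,\mathsf E$, marked 1 | marked $r$ | $\mathsf C$ | $\mathsf U$ | $\mathsf O$ | links |
|---|---|---|---|---|---|---|
| Magnitude | $1$ | $r$ | $\cos(\vartheta/2)$ | $b$ | $b/2$ | $b^2$ |

The *upper part* consists of $\mathsf O$ and the sites with $k\ge1$, and the other sites form the *lower part*. The *entries* are $\mathsf A$ and $(-2,-1)$, and the *exits* are $(3,\pm3)$. When modules stand side by side, each link neighbors exactly one exit and one entry.

Consider a module without links, with $\sigma=1$. Along the path from $\mathsf W$ to $\mathsf E$ through the sites marked $r$, write the entries of $z$ as $(-1)^j$ times their magnitude times $u_j$, for $j=0,\dots,7$. Put
$$X=z_{\mathsf U}+2z_{\mathsf O},\qquad Y=z_{\mathsf W}+z_{\mathsf E}=u_0-u_7,\qquad \Gamma=\sum_{j=1}^7w_j|u_j-u_{j-1}|^2,$$
where $(w_j)=(r,r^2,r^2,2r^2,r^2,2r^2,r)$. Note that $\sum1/w_j=1-\tau$.

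A *spring* is a pair term written as $Q_{\lambda\lambda'}s_\lambda s_{\lambda'}|z_\lambda/s_\lambda+z_{\lambda'}/s_{\lambda'}|^2$. Expanding the squares shows that the energy of the module is
$$H''=|X+Y|^2+(\Gamma-|Y|^2)+|z_{\mathsf A}+z_{\mathsf B}+2z_{\mathsf C}|^2+\text{springs}.\tag{12}$$
Each spring here is a bridge of the neighbor graph of the module.

Call a finite pattern *free* if $\operatorname{dist}(\cdot,Z)^2\le CH$ and $Z$ is a finite union of orbits under independent rotations of the upper and lower parts. Near $Z$, a free pattern satisfies
$$H\le C\|\nabla H\|^2,\qquad|\partial_+H|\le CH,\tag{13}$$
where $\partial_+$ is the derivative under rotation of the upper part. The first inequality holds because $Z$ is a manifold and the Hessian is definite in the normal directions. For the second, every rotated copy of $H$ vanishes on $Z$ together with its gradient, and hence so does $\partial_+H$.

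**Proposition V.1.** *Fix $\tau$ and $\vartheta$, and let $b$ be small.*

1. *The module is free. Moreover, $|Y|^2\le\Gamma$, $H''\ge|X+Y|^2+\tau\Gamma$ and $H''\ge\tau|X|^2$.*
2. *Every critical point with $H''<4\tau b^2$ is a zero of $H''$.*
3. *For $\theta=\pm\pi/4$ there is a "loaded" state with $z_{\mathsf U}=be^{i\theta}$, $2z_{\mathsf O}=-be^{-i\theta}$, $u_j=1+O(b)$ and $H''\le\frac83\tau b^2+O(b^4)$. Its springs and its triangle term vanish, and $z_{\mathsf A}=e^{i(\theta\pm\vartheta)}$ with either sign.*

A loaded module is not at equilibrium, but it can release its energy only by turning its upper part against its lower part.

**Theorem V.2.** *Let $T$ be the Hann STFT on $\ell^2(\mathbb Z)$, let the parameters be admissible, and let $(\epsilon_m)_{m\ge0}$ be any positive sequence. There is a square-summable $s$, supported on sites with $m\ge0$ and satisfying $s_{(m,k)}\le\epsilon_m$, and there is a run of AGLA started at rest, such that:*

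1. *$c_n\notin D$ for all $n$;*
2. *$f(c_n)\to\min f$;*
3. *for some site $\lambda_0$, the sequence $|c_{n,\lambda_0}|$ has no limit.*

*In particular, the iterates converge neither weakly nor up to a global phase.*

*Proof.* By (1) and (2), every perturbed or unperturbed run with $s$ supported in the strip satisfies
$$\|z_{n+1}-z_n\|\le C\sqrt{E_n+E_{n+1}},\tag{14}$$
where $C$ depends only on $\kappa,\alpha,\beta,\gamma$. We fix $\tau\le10^{-6}$, small in terms of these four numbers.

We add modules one at a time. At each stage the pattern will be free, and a run started at rest at some $Pz$, with $z$ supported on the pattern, will avoid $D$ and converge to a global minimizer. The first stage is one module without links, started at a minimizer.

Suppose that a stage has been built, with energy $H'$ and run $c'_n\to Pz'$. Append a module with its links. The angles $\theta\pm\vartheta$ in Proposition V.1 cover the circle. We can therefore choose $\vartheta$ and a rotated loaded state whose limit $\hat z$, as $b\to0$, has at each entry the phase of $z'$ at the corresponding exit.

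Take $\sigma$ small, at most one tenth of the previous scale. By excluding countably many values, we ensure that $c_n'+P\hat z$ is nonzero at both links for all $n$. Add the projection of the loaded state to the old starting point. We now fix all these choices and let $b\to0$. Primes and double primes refer to the old pattern and the new module, and $X,Y,\Gamma$ remain normalized to scale one.

*Step 1: the old pattern settles before the module moves.* Put $n_1=\lfloor1/b\rfloor$. The recursion is linear in the starting point and the vectors $z_n$. Splitting these by support gives
$$c_n=c_n^{\rm old}+c_n^{\rm new}+c_n^{\rm link}.$$
The linear recursion has the stable characteristic polynomial $\pi_1$ from (10), so the link part is $O(b^2)$ uniformly in $n$. By (2), $c_n^{\rm old}+c_n^{\rm link}$ is a perturbed run for the old pattern, and $c_n^{\rm new}+c_n^{\rm link}$ is one for the module. The errors are $O(b^2)$.

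For the module, (3), (5) and Proposition V.1 give
$$E_n''\le3\kappa\sigma^2\tau b^2\qquad(n\le n_1).\tag{15}$$
Its squared steps sum to $O(b^2)$, so it moves by $O(\sqrt b)$ up to time $n_1$.

For the old pattern, each fixed iterate tends to $c_n'$, because $c_n'\notin D$. Once $E'_n$ is small, (1), (4), (13) and the gradient bound (18) of the appendix give $E_n'\le C(\Delta_n^2+\Delta_{n+1}^2+b^4)$. Then (5) yields $E'_{n+1}\le\rho E_n'+Cb^4$ with $\rho<1$. Applying this from a large fixed time $n_0$ shows that $E'_{n_1}=O(b^4)$. It also shows that the path between $n_0$ and $n_1$ has length $O(\sqrt{E'_{n_0}}+b)$. Since $n_0$ is arbitrarily large,
$$\sup_{n\le n_1}\|c_n-c_n'-P\hat z\|\to0.\tag{16}$$

The vector $\hat z$ minimizes the energy of the module with $b=0$. Hence, at time $n_1$, the phases at the exits and entries tend to those of $z'$ and $\hat z$. By (2), the phase of each link tends to the opposite of the common phase of its neighbors. The four link springs thus have energy $o(b^2)$. The total energy is the sum of $H'$, $H''$ and these springs. So (15), the triangle inequality and (5) give
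$$E_n\le E_{n_1}<4\kappa\sigma^2\tau b^2\qquad(n\ge n_1).\tag{17}$$
Each link spring has weight at least $\sigma^2b^2$. Its phase mismatch $|z_\lambda/s_\lambda+z_{\lambda'}/s_{\lambda'}|$ is therefore less than $2\sqrt\tau$ for $n\ge n_1$.

*Step 2: the run converges to a global minimizer.* By Proposition III.2, it converges to $Pz$ for a critical point $z$ with $H(z)<4\sigma^2\tau b^2$. At $z$, the phase derivatives of $H'$ vanish except at the two exits. There they equal numbers $m_\pm=O(b^2)$. Global phase invariance gives $m_-=-m_+$, and (13) gives
$$|m_+|=|\partial_+H'|\le CH'\le Cm_+^2 .$$
For small $b$ this forces $m_+=0$ and $H'=0$.

Criticality at the exits and links now shows that all four link springs have zero derivative. Their mismatch is small, so they vanish. The module is then critical by itself, and $H''=0$ by Proposition V.1. The enlarged pattern is free, because the link springs tie the rotations of the two free pieces together with quadratic growth.

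*Step 3: the run avoids $D$.* If $c_\lambda=0\ne s_\lambda$, changing the sign of $z_\lambda$ gives a second nearest point in $C_2$. Applying (1) to both points and using (2) yields
$$12\kappa s_\lambda^2\le2(f(c)-\min f).$$
By (15) and (17), this cannot happen at a site of the module at any time, nor at an old site for $n\ge n_1$.

For $n\le n_1$, the old sites and the links are covered by (16), since $c_n'+P\hat z$ and its limit are nonzero there. For $n\ge n_1$, a link coefficient equals $(Pz_n)_\lambda+O(b)$. It is nonzero because the exit, of magnitude at least $10\sigma$, dominates the entry, of magnitude at most $4\sigma$.

*Step 4: the first module turns.* Let $\zeta_n$ and $o_n$ be the phase factors of $z_n$ at $\mathsf U$ and $\mathsf O$ in the new module, divided by $u_0$. Since $\operatorname{Re}(Y\bar u_0)=|Y|^2/2$, the bounds (15) and (17) and Proposition V.1 give
$$|\operatorname{Re}(\zeta_n+o_n)|\le\frac{|X+Y|}b+\frac{|Y|^2}{2b}\le2\sqrt\tau+2b\qquad(n\ge0).$$
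By (14) and the choice of $\tau$, we have $|o_{n+1}-o_n|\le\frac1{10}$. The same estimate, applied to the loaded state and $z_0$, gives $|o_0+e^{-i\theta}|\le\frac1{10}$.

Suppose that $|\zeta_n-e^{i\theta}|\le\frac1{10}$ for all $n$. Then $|\operatorname{Im}o_n|>\frac12$ throughout, so $\operatorname{Im}o_n$ keeps the sign of $\sin\theta$. But Step 2 gives $\zeta_n+o_n\to0$, which requires the opposite sign. Hence $|\zeta_{n_2}-e^{i\theta}|>\frac1{10}$ for some $n_2$. By (16), $\zeta_n\to e^{i\theta}$ uniformly for $n\le n_1$, so $n_2>n_1$.

Let $\chi_n$ be the quotient of the phase factors at $(0,2)$ and $\mathsf E$ in the *first* module. For $n\ge n_1$, the vector $z_n$ moves in steps of size $O(b)$. Its old part stays within $O(b)$ of a single component of $\{H'=0\}$, and the new triangle $\mathsf{ABC}$ keeps its orientation. Allowing for the four link springs, we obtain a fixed unit number $\omega_0$ with
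$$|\zeta_n-\omega_0\chi_n|\le8\sqrt\tau+o(1)\qquad(n\ge n_1).$$
Between $n_1$ and $n_2$, the number $\chi_n$ therefore sweeps an arc of length at least $\frac1{20}$, in steps of size $O(b)$.

Let $\lambda_0$ be the site $(1,1)$ of the first module. By (2), $|c_{n,\lambda_0}|=|a_1\chi_n+a_2|+O(b)$ for $n\ge n_1$, where $a_1,a_2\neq0$ depend only on that module. This function of $\chi$ is constant on no arc. By compactness, its oscillation on every arc of length $\frac1{20}$ is at least some $4\epsilon_*>0$. So $|c_{n,\lambda_0}|$ varies by at least $3\epsilon_*$ between $n_1$ and $n_2$, and $\epsilon_*$ is the same at every stage.

*Step 5: passage to the limit.* At stage $j$, choose $b$ so small that $n_1\ge j$ and $E_{n_1}\le1/j$. The run avoids $D$, so its first $n_2$ iterates depend continuously on the magnitudes and the starting point in $\ell^2$. Choose all later scales so small that together they change these iterates, and $s$, by less than $\min(\epsilon_*,1/j)$. We can meet the bounds $\epsilon_m$ at the same time.

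In the resulting run, $|c_{n,\lambda_0}|$ varies by at least $\epsilon_*$ at arbitrarily late times. The values $f(c_n)$ converge by (5). Their limit is $\min f$, because $d_{C_2}(c)$ is Lipschitz in $(s,c)$ and $E_{n_1}\le1/j$ at stage $j$. Finally, by (2), the value of $c_n$ at a site depends on only finitely many modules. It thus equals its value at a finite stage, which shows that $c_n\notin D$. ∎

Slow and divergent runs also occur for real signals when $N\ge26$. Place the pattern in rows $1,\dots,12$, and add its mirror image in rows $-1,\dots,-12$ with conjugate starting data. The two copies have no neighboring sites, so they evolve independently.

## VI. Conclusion

For a fixed Hann-window STFT and arbitrary magnitudes, the convergence theorem of [3] can be supplemented by a polynomial rate, and the best exponent is $2^{-\Theta(L)}$. No stable choice of the inertial parameters improves the exponent on our instances. The theorem does not extend to infinite signals under any positive decay envelope for the magnitudes.

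Our STFT examples are worst cases, with sparse magnitudes and $\min f>0$. We have not determined whether the same behavior occurs for the exact spectrogram of a signal, or for the Gaussian window used in the experiments of [3].

## Appendix

*Proof of Proposition II.1.* Since $F\ge2N$ and $\sum_jh(t-jN/q)^2=3q/4$, we have $T^*T=\frac{3qF}4I$. Hence $\|Pz\|^2=\frac4{3qF}\|T^*z\|^2$.

For $0\le t<N$, put $Z_m(t)=\sum_k(-1)^{m+k}z_{(m,k)}e^{2\pi ikt/N}$. Then $(T^*z)_{mN+t}=hZ_m+(1-h)Z_{m+1}$, where $h=h(t)$. Its squared modulus is
$$h|Z_m|^2+(1-h)|Z_{m+1}|^2-\tfrac1{16}|1-e^{2\pi it/N}|^2\,|Z_m-Z_{m+1}|^2 .$$
Summing over $m$ and $t$ and using Parseval's identity gives
$$\|Pz\|^2=\kappa\Big(16\|z\|^2-\sum_{m,k}\big|z_{(m,k)}+z_{(m+1,k)}+z_{(m,k+1)}+z_{(m+1,k+1)}\big|^2\Big).$$
Expansion and polarization give the first formula. The matrix of the last sum is a tensor product of two tridiagonal matrices with entries $1,2,1$. On 12 rows, its norm is at most $4(2+2\cos\frac\pi{13})<16-\frac15$. ∎

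*Proof of Proposition III.1.* Put $y=c_{n+1}-c_n=(1+\alpha)\delta_{n+1}-\alpha\delta_n$. Then
$$2f(c_{n+1})-2f(c_n)\le\|c_{n+1}-z_n\|^2-\|c_n-z_n\|^2=2\operatorname{Re}\langle c_n-Pz_n,y\rangle+\|y\|^2 .$$
Insert (4) and use $2|\langle\delta_n,\delta_{n+1}\rangle|\le\Delta_n^2+\Delta_{n+1}^2$. The right side is at most
$$-K_1\Delta_{n+1}^2+K_2\Delta_n^2+\tfrac2\gamma\|e_{n+1}\|\|y\|,$$
where, with $B=(\alpha+(1+\alpha)|1-\gamma|\beta)/\gamma$,
$$K_1=(1+\alpha)\big(\tfrac2\gamma-1-\alpha\big)-B,\qquad K_2=B-\alpha\big(\tfrac{2\mu}\gamma-\alpha\big).$$
These are the constants of [3, Theorem IV.1]. It is shown there that $K_1>K_2>0$ for admissible parameters with $\alpha>0$. For $\alpha=0$, the inequalities $K_1>K_2\ge0$ are immediate. Taking $K=(K_1+K_2)/2$ and $\eta=(K_1-K_2)/4$, Young's inequality gives (5).

Finally, $0<\gamma(K_1-K_2)\le2-\gamma-2\mu$ gives $\mu<1$. The other stability condition follows from $2\beta|1-\gamma|<2-\gamma$. ∎

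*Proof of Proposition III.2.* We follow the scheme of [12] with an explicit exponent. The vector $z_n-c_n$ is normal to the torus $C_2$ at $z_n$, even if $c_n\in D$. The gradient of $\Phi$ along the torus therefore satisfies
$$\|\nabla\Phi(z_n)\|\le2\|c_n-Pz_n\|.\tag{18}$$
By (4) and (5), the right side is $O(\Delta_n+\Delta_{n+1})$ and tends to zero. Also, $\Phi(z_n)$ has a limit $\Phi_\infty$.

By [11], a real polynomial $G$ of degree $d\ge2$ in $k$ variables satisfies, near each point $x_0$,
$$|G-G(x_0)|^{1-1/\Lambda}\le C\|\nabla G\|,\qquad\Lambda=d(3d-3)^{k-1}.$$
Apply this to the cubic $\Phi(z)+\sum_i\nu_i(|z_i|^2-s_i^2)$ in $3m$ real variables. For $z\in C_2$, choose $\nu=\nu(z)$ to cancel the normal part of the gradient. By compactness,
$$|\Phi-\Phi_\infty|^{1-1/\Lambda}\le C\|\nabla\Phi\|$$
on $C_2$ wherever $\Phi$ is close to $\Phi_\infty$.

Put $\mathcal E_n=E_n-\lim E_n$. For large $n$, (1), (4), (5) and (18) give
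$$\mathcal E_n^{1-1/\Lambda}\le C(\Delta_n+\Delta_{n+1}),\qquad(\Delta_n+\Delta_{n+1})^2\le C(\mathcal E_n-\mathcal E_{n+1}).$$
Thus $\mathcal E_n^{2-2/\Lambda}\le C(\mathcal E_n-\mathcal E_{n+1})$, which implies $\mathcal E_n=O(n^{-\Lambda/(\Lambda-2)})$. By concavity, the same inequalities give $\Delta_n\le C(\mathcal E_n^{1/\Lambda}-\mathcal E_{n+1}^{1/\Lambda})$. Summation proves convergence with $\|c_n-c^*\|=O(\mathcal E_n^{1/\Lambda})$. Also $|f(c_n)-f(c^*)|=O(\mathcal E_n)$. The statement about cluster points follows from (18). ∎

*Proof of Proposition IV.1.* The five neighboring pairs among $\mathsf W,\mathsf O,\mathsf E,\mathsf U$ contribute $|\ell_j|^2-2\operatorname{Re}(z_{\mathsf W}\bar z_{\mathsf E})$, up to a constant. Every other neighboring pair within one body has coefficients of opposite signs. These pairs contribute $\sum_j\Gamma_j$, up to a constant.

Every remaining pair joins $g$ to $v_j$ inside cell $j$. Let $Q'$ equal $Q$ on these pairs, put $Q'_{\mathsf{EW}}=-1$, and let $Q'=0$ otherwise. Then
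$$H=\sum_j|\ell_j|^2+\sum_j\Gamma_j+\sum_j\Xi_j+\text{const},\qquad \Xi_j=2\operatorname{Re}\sum_{\lambda\in g,\ \lambda'\in v_j}Q'_{\lambda\lambda'}a_\lambda a_{\lambda'}u_\lambda\bar u_{\lambda'} .$$
At each site involved in $\Xi_j$, the sum of $Q'a$ over the other body is zero. Here is the complete list.

| Site of $v_j$ | Sum | Site of $g$ | Sum |
|---|---|---|---|
| $(-1,0)$ | $4-4$ | $(-2,0)$ | $4-6+2$ |
| $(-2,-1)$ | $4-4$ | $(-2,-2)$ | $4-6+2$ |
| $(-3,-1)$ | $2-2$ | $(-1,-3)$ | $4-4$ |
| $(-1,-2)$ | $-4+4$ | $(1,-4)$ | $-2+2$ |
| $(0,-3)$ | $4-4$ | $(2,-3)$ | $2-2$ |
| $(1,-3)$ | $-8+8$ | $(3,-2)$ | $-2+2$ |
| $(2,-2)$ | $8-8$ | $(1,0)$ | $2-2$ |
| $(2,-1)$ | $-4+4$ | | |

We may therefore replace $u_\lambda$ by $u_\lambda-u_{\mathsf E}$ and $u_{\lambda'}$ by $u_{\lambda'}-u_{\mathsf W}$ in $\Xi_j$.

Each listed site of $g$ has a heavy neighbor, and the $O(J)$ heavy sites form a connected set. So any two listed sites of $g$ are joined by a path with two pairs of weight at least $R$ and $O(J)$ pairs of weight at least $R^2$. The Cauchy–Schwarz inequality gives, with absolute constants,
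$$|u_\lambda-u_{\mathsf E}|^2\le C\Big(\frac1R+\frac J{R^2}\Big)\Gamma_0,\qquad|u_{\lambda'}-u_{\mathsf W}|^2\le C\Gamma_j .$$
Consequently
$$\sum_j|\Xi_j|\le\frac12\sum_{j\ge1}\Gamma_j+C\Big(\frac JR+\frac{J^2}{R^2}\Big)\Gamma_0\le\frac12\sum_{j\ge0}\Gamma_j$$
when $R\ge C_0J$. The additive constant in $H$ is zero, because (7) has a solution in unit numbers. ∎

*Proof of Proposition V.1.* (1) The Cauchy–Schwarz inequality gives $|Y|^2\le(1-\tau)\Gamma$. Hence
$$H''\ge|X+Y|^2+\tau\Gamma\ge|X+Y|^2+\tfrac\tau{1-\tau}|Y|^2\ge\tau|X|^2 .$$
So $H''$ is comparable to the sum of $|X|^2$, $\Gamma$, the triangle term and the springs. These terms vanish together exactly when each part is in a fixed configuration, up to rotation and the two orientations of the triangle. Each term grows quadratically away from its zeros. Thus the module is free.

(2) Rotating one side of a bridge changes only its spring. At a critical point, each spring is therefore zero or maximal, and the energy bound excludes the maximum. The triangle term is then critical by itself. It either vanishes or has three collinear summands, and the energy bound excludes the second case.

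The derivatives at $\mathsf U$ and $\mathsf O$ now show that $X+Y=0$ or $z_{\mathsf U}=\pm2z_{\mathsf O}$. The plus sign would give $H''\ge\tau|X|^2=4\tau b^2$. Hence $X=-Y$ or $X=0$, and $(u_j)$ is accordingly a critical point of $\Gamma-|Y|^2$ or of $\Gamma$.

These two functions do not depend on $b$. They vanish on the constant paths and grow quadratically away from them, so they have no other critical points nearby. Since $\Gamma\le4b^2$, the path is constant for small $b$. Then $X=Y=0$ and $H''=0$.

(3) Define a small $t$ by $\sin t=b\sin\theta$. Take $u_j=e^{it_j}$ with $t_0=-t$, $t_7=t$ and increments proportional to $1/w_j$. Then $X+Y=0$, and
$$\Gamma-|Y|^2\le\frac{4t^2}{1-\tau}-4\sin^2t=\frac{2\tau b^2}{1-\tau}+O(b^4).$$
Choose the remaining phases so that the springs and the triangle term vanish. This gives $z_{\mathsf B}=e^{i\theta}$ and $z_{\mathsf A}=e^{i(\theta\pm\vartheta)}$. ∎
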